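\documentclass[aps,pra,twocolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\def\tr{\mathrm{tr}}
\def\Tr{\mathrm{Tr}}
\def\E{\mathrm{E}}
\def\EM{\mathcal{E}_{\mathrm{M}}}
\def\norm#1{\|#1\|}

\begin{document}

\title{Optimality of Joint SIC~POMs and Product SIC~POMs by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Zhu and Englert that products of symmetric informationally complete (SIC) probability operator measurements (POMs) are optimal product measurements for linear state tomography. One completion of a square writes the excess of the mean squared error over its minimum as a sum of nonnegative terms. The minimum and all minimizers are read off from this identity, without inverting a frame superoperator or using the optimality of the canonical reconstruction. Scott's theorem on joint measurements, on which the earlier proof rests, becomes the one-party case, and the bound extends to all separable measurements. Separately, we prove the large-dimension form of the random-matrix formulae for the mean trace distance and the mean Hilbert-Schmidt distance.
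\end{abstract}


\maketitle

\section{Introduction}

In linear state tomography, one assigns an operator to each outcome of a probability operator measurement (POM) and estimates the unknown state by the sample mean of these operators. A standard figure of merit is the mean squared error (MSE) in the Hilbert-Schmidt (HS) norm, averaged over unitarily equivalent states. Scott \cite{Sco06} showed that it is minimized exactly by the rank-one tight informationally complete (IC) measurements, and that those with the minimal number of outcomes are the symmetric informationally complete (SIC) POMs \cite{RenBSC04}.

Zhu and Englert \cite{ZhuE11} solved the corresponding problem for parties who measure separately. They proved that a product measurement is optimal if and only if all its factors are rank-one tight IC, so that the minimal optimal ones are the product SIC~POMs. They also computed the optimal MSE. It exceeds that of a joint SIC~POM by a modest factor for two parties and by an exponentially large factor for many.

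Their proof optimizes in stages. Scott's theorem on canonical reconstruction operators first gives the best estimator for a fixed measurement. Its MSE is then expressed through the inverse of the frame superoperator, which factorizes over the parties. Each factor is split into its identity and traceless parts, and the trace of its inverse is minimized under a constraint on the eigenvalues. The later treatments of the one-party bound that we know, Refs.~\cite{Zhu14,Inn23}, also pass through the canonical reconstruction and the spectrum of the frame superoperator.

In this article, we replace these stages by a single identity, Eq.~(\ref{eq:square}). The idea is to compare an arbitrary estimator with the formula that \emph{would} be correct if the local measurements were rank-one tight IC, whether or not they are. This formula is biased in general, but its inner product with an unbiased estimator is a constant that depends only on the dimensions.

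Completing a square is the classical way to prove the minimality of a canonical dual frame \cite{DufS52,Sco06}, and certifying optimality by a fixed quadratic form is familiar in the design of experiments \cite{Puk93}. Our comparison operators have the form of the optimal reconstruction operators in Refs.~\cite{Sco06,ZhuE11}, now also known as local classical shadows \cite{GutKKT20,HuaKP20}. What we have not found in the literature is their use for an arbitrary measurement, which settles the choice of measurement and the choice of estimator together.

Section~\ref{sec:stage} fixes the definitions. Section~\ref{sec:main} states and proves the optimality theorem and compares joint and product measurements. Section~\ref{sec:RMT} is a supplement, not needed for the theorem, on the distance formulae that Ref.~\cite{ZhuE11} obtained as approximations. A summary follows.

\section{\label{sec:stage}Setting the stage}

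\subsection{Linear state tomography}

We work in the real space of Hermitian operators on $\mathbb{C}^d$, with inner product $\tr(XY)$ and HS norm $\norm{X}$. Scalars stand for multiples of the identity, and $\Tr$ is the trace of a linear map on this space. In particular, the map $X\mapsto\tr(AX)B$ has trace $\tr(AB)$.

A measurement is a finite family of nonzero positive operators $\Pi_j$ with sum $1$. We write $\Pi_j=w_jP_j$, where $P_j$ is a state and $w_j=\tr(\Pi_j)$, so that $\sum_jw_j=d$. Hermitian operators $\Theta_j$ are \emph{reconstruction operators} if
\begin{equation}\label{eq:rec}
X=\sum_j\tr(\Pi_jX)\,\Theta_j\quad\text{for all }X.
\end{equation}
They exist exactly when the measurement is IC. Since they span the operator space, there are at least $d^2$ outcomes. An IC measurement with $d^2$ outcomes is called \emph{minimal}.

Given $N$ copies of $\rho$, the estimator $\hat\rho$ is the mean of $N$ independent samples, each equal to $\Theta_j$ with probability $p_j=\tr(\Pi_j\rho)$. It is unbiased by Eq.~(\ref{eq:rec}), so the MSE $\EM(\rho)=\E\norm{\hat\rho-\rho}^2$ obeys
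\begin{equation}\label{eq:MSE}
N\EM(\rho)=\sum_jp_j\norm{\Theta_j}^2-\tr(\rho^2).
\end{equation}
An overline denotes the Haar average over the states $U\rho U^\dagger$. This average replaces $p_j$ by $w_j/d$,
\begin{equation}\label{eq:avMSE}
N\overline{\EM(\rho)}=\frac1d\sum_jw_j\norm{\Theta_j}^2-\tr(\rho^2).
\end{equation}

\subsection{\label{sec:tight}Tight IC measurements and SIC~POMs}

The frame superoperator is $\mathcal{F}(X)=\sum_j\tr(\Pi_jX)P_j$, and the \emph{canonical} reconstruction operators are $\mathcal{F}^{-1}(P_j)$. In the optimality proof, these notions serve only to match the terminology of Refs.~\cite{Sco06,ZhuE11}.

A measurement is \emph{tight IC} if $\mathcal{F}$ acts as a constant $c>0$ on the traceless operators. For rank-one outcomes, $\mathcal{F}(1)=1$ and $\Tr\,\mathcal{F}=d$ force $c=1/(d+1)$. A rank-one measurement is therefore tight IC if and only if
\begin{equation}\label{eq:tight}
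X=\sum_j\tr(\Pi_jX)\bigl[(d+1)P_j-1\bigr]\quad\text{for all }X.
\end{equation}
Such measurements exist in every dimension. Indeed, the Haar average of $d\,\tr(PX)P$ over pure states $P$ is $(X+\tr X)/(d+1)$. Carath\'eodory's theorem turns this average of linear maps into a finite convex combination, and setting $X=1$ shows that the resulting outcomes sum to $1$.

A SIC~POM is a measurement with $d^2$ rank-one outcomes such that $w_j=1/d$ and $\tr(P_iP_j)=1/(d+1)$ for $i\neq j$. We do not assume that one exists in every dimension.

\section{\label{sec:main}Optimality of joint SIC~POMs and product SIC~POMs}

Consider $k\geq1$ parties with dimensions $d_1,\ldots,d_k\geq2$, and let $d=d_1\cdots d_k$. In a product measurement, each party performs a fixed local measurement, so that $P_j=P_{j,1}\otimes\cdots\otimes P_{j,k}$ with local states $P_{j,a}$. Define
\begin{align}
K&=\prod_{a=1}^k(d_a^2+d_a-1),\\
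T_j&=\bigotimes_{a=1}^k\bigl[(d_a+1)P_{j,a}-1\bigr].
\end{align}
The theorem of Zhu and Englert, which for $k=1$ is that of Scott, reads as follows.

\emph{Every IC product measurement, with any reconstruction operators, satisfies}
\begin{equation}\label{eq:bound}
N\overline{\EM(\rho)}\geq K-\tr(\rho^2).
\end{equation}
\emph{Equality holds if and only if every local measurement is rank-one tight IC and $\Theta_j=T_j$ for all $j$. For such local measurements the $T_j$ are the canonical reconstruction operators, and they give}
\begin{equation}\label{eq:value}
N\EM(\rho)=K-\tr(\rho^2)
\end{equation}
\emph{for every state $\rho$. The optimal product measurements that are minimal are exactly the product SIC~POMs.}

\subsection{\label{sec:identity}A simple identity}

We need two facts about the $T_j$. First,
\begin{equation}\label{eq:norm}
\norm{T_j}^2=\prod_a\bigl[(d_a+1)^2\tr(P_{j,a}^2)-d_a-2\bigr]\leq K,
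\end{equation}
with equality if and only if every $P_{j,a}$ is pure. This holds because each factor is a squared norm and $\tr(P_{j,a}^2)\leq1$.

Second, $T_j=\mathcal{L}(P_j)$, where $\mathcal{L}$ is the tensor product of the self-adjoint maps $X\mapsto(d_a+1)X-\tr X$. These have traces $(d_a+1)d_a^2-d_a$, so $\Tr\,\mathcal{L}=dK$. Equation~(\ref{eq:rec}), applied to $\mathcal{L}(X)$, says that $\mathcal{L}(X)=\sum_jw_j\tr(T_jX)\Theta_j$. Taking the trace of this map gives
\begin{equation}\label{eq:cross}
\sum_jw_j\tr(T_j\Theta_j)=dK.
\end{equation}

Now expand $\norm{\Theta_j-T_j}^2$ and use Eqs.~(\ref{eq:avMSE}) and (\ref{eq:cross}) together with $\sum_jw_j=d$. The result is
\begin{align}\label{eq:square}
&N\overline{\EM(\rho)}-\bigl[K-\tr(\rho^2)\bigr]\nonumber\\
&\quad=\sum_j\frac{w_j}{d}\Bigl[\norm{\Theta_j-T_j}^2+\bigl(K-\norm{T_j}^2\bigr)\Bigr].
\end{align}
Every term on the right is nonnegative, which proves Eq.~(\ref{eq:bound}).

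\subsection{Optimal measurements}

The right side of Eq.~(\ref{eq:square}) vanishes if and only if all local outcomes have rank one and $\Theta_j=T_j$. This choice of $\Theta_j$ is allowed exactly when the map $X\mapsto\sum_j\tr(\Pi_jX)T_j$ is the identity. That map is the tensor product of the local maps on the right of Eq.~(\ref{eq:tight}), each of which preserves the trace. Applying it to product states and tracing out all parties but one, we see that it is the identity if and only if each factor is. This says that each local measurement is tight IC. The same map equals $\mathcal{L}\mathcal{F}$, so in this case $T_j=\mathcal{F}^{-1}(P_j)$ is canonical. Since $\norm{T_j}^2=K$, Eq.~(\ref{eq:MSE}) gives Eq.~(\ref{eq:value}).

An IC product measurement is minimal exactly when all its factors are, so the last assertion concerns a single party. Here we use linear independence, as in Theorem~4 of Ref.~\cite{Sco06}. For $d^2$ rank-one outcomes, Eq.~(\ref{eq:tight}) says that the $\Pi_i$ and the $(d+1)P_j-1$ are dual bases, that is,
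\begin{equation}
w_i\bigl[(d+1)\tr(P_iP_j)-1\bigr]=\delta_{ij}.
\end{equation}
For $i=j$ this is $w_i=1/d$, and for $i\neq j$ it is $\tr(P_iP_j)=1/(d+1)$. These are the defining conditions of a SIC~POM, and the proof of the theorem is complete.

Section~\ref{sec:identity} used only that each outcome is a tensor product, and not that the measurement as a whole factorizes. Consequently, \emph{Eq.~(\ref{eq:bound}) holds for every separable IC measurement}: split each outcome into a finite sum of positive product operators and give all pieces the same $\Theta_j$, which changes neither Eq.~(\ref{eq:rec}) nor the MSE. Classical communication among the parties during the measurement of each copy thus cannot improve on the product SIC~POM in this figure of merit.

\subsection{Bipartite and multipartite efficiency gaps}

Let $r$ be the ratio of the optimal product MSE to the optimal joint MSE. The latter is given by Eq.~(\ref{eq:value}) with $d^2+d-1$ in place of $K$. For two parties,
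\begin{equation}\label{eq:ratio}
r-1=\frac{(d_1-1)(d_2-1)(d_1+d_2+2)}{d^2+d-1-\tr(\rho^2)},
\end{equation}
which is asymptotic to $1/d_1+1/d_2$ when both dimensions are large.

The largest gap occurs for two qutrits, where $r$ runs from $1.36$ for the completely mixed state to $15/11$ for pure states. To see this, note that $(d_1-1)(d_2-1)$ and $d_1+d_2+2$ add up to $d+3$. Hence $r-1\leq(d+3)^2/[4(d^2+d-2)]$, which is below $0.36$ for $d\geq13$. For the remaining pairs $(2,2)$, $(2,3)$, $(2,4)$, $(2,5)$, $(2,6)$, and $(3,4)$, the maxima of $r-1$ over $\rho$ are $1/3$, $7/20$, $12/35$, $1/3$, $25/77$, and $27/77$, all below $0.36$.

For $k$ parties of the same dimension $d_1$, Eq.~(\ref{eq:value}) gives exponential growth,
\begin{equation}
r\sim\frac{K}{d^2}=\Bigl(1+\frac1{d_1}-\frac1{d_1^2}\Bigr)^k\quad\text{as }k\to\infty.
\end{equation}

\section{\label{sec:RMT}Random matrix theory and the mean distances}

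Zhu and Englert also estimated the mean trace distance $\mathcal{E}_{\tr}=\frac12\E\,\tr|\hat\rho-\rho|$ and the mean HS distance $\mathcal{E}_{\mathrm{HS}}=\E\norm{\hat\rho-\rho}$. They treated the error as approximately isotropic and checked the outcome numerically. Semicircle laws have since been derived for the covariant measurement \cite{AchKG19} and for Pauli tomography \cite{Kni15,KeeGN25}. We show that the leading-order formulae hold for all the optimal schemes of Sec.~\ref{sec:main}, joint or product.

\emph{Fix $k$ and let $\delta=\min_ad_a\to\infty$, so that $K\sim d^2$. Uniformly in the state and in the optimal scheme,}
\begin{equation}\label{eq:dist}
\lim_{N\to\infty}\sqrt N\mathcal{E}_{\tr}\sim\frac{4d^{3/2}}{3\pi},\quad
\lim_{N\to\infty}\sqrt N\mathcal{E}_{\mathrm{HS}}\sim d.
\end{equation}
We make no claim about the accuracy in small dimensions. The proof uses the standard resolvent method for Gaussian matrices \cite{AndGZ10}. We argue along an arbitrary sequence of states and schemes with $\delta\to\infty$, which gives the uniformity.

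Let $g_j$ be independent standard Gaussian variables. By the central limit theorem, $\sqrt N(\hat\rho-\rho)$ converges in law to $G=\sum_j\sqrt{p_j}\,g_j(T_j-\rho)$. The mean norms converge as well, since the second moments are bounded in $N$. Put
\begin{equation}
W=\sum_j\sqrt{dp_j}\,g_jP_j.
\end{equation}
From $\tr(T_jP_j)=d$ we get $\norm{T_j-dP_j}^2=K-d^2$, and hence $\E\norm{G-\sqrt dW}^2\leq(\sqrt{K-d^2}+1)^2=o(d^2)$. As $\tr|X|\leq\sqrt d\,\norm{X}$, it suffices to show that
\begin{equation}\label{eq:goal}
\frac{\E\norm{W}}{\sqrt d}\to1,\qquad\frac{\E\,\tr|W|}{d}\to\frac8{3\pi}.
\end{equation}

By Eq.~(\ref{eq:tight}), $\mathcal{F}$ is the tensor product of the maps $X\mapsto(X+\tr X)/(d_a+1)$. It fixes $1$, and its eigenvalues on the traceless operators lie in $(0,1/\delta)$. Expanding the tensor product gives
\begin{equation}\label{eq:chi}
\sum_j\frac{p_j^2}{w_j}=\tr[\rho\mathcal{F}(\rho)]=\frac{\sum_S\tr(\rho_S^2)}{\prod_a(d_a+1)}\leq\frac{2^k}{d},
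\end{equation}
where $\rho_S$ is the reduced state on a subset $S$ of the parties and $\rho_\emptyset$ is the number $1$. For traceless $Y$, Hermitian or not, we have $\sum_jw_j|\tr(P_jY)|^2\leq\norm{Y}^2/\delta$. The Cauchy-Schwarz inequality then yields
\begin{equation}\label{eq:flat}
\sum_jp_j|\tr(P_jY)|\leq\sqrt{\frac{2^k}{d\delta}}\,\norm{Y}.
\end{equation}

The Gaussian quadratic form $\norm{W}^2/d$ has mean $1$ and variance
\begin{equation}
2\sum_{i,j}p_ip_j[\tr(P_iP_j)]^2\leq2\norm{\mathcal{F}(\rho)}^2\leq\frac{2^{k+1}}{d},
\end{equation}
by $0\leq\tr(P_iP_j)\leq1$, $\mathcal{F}^2\leq\mathcal{F}$, and Eq.~(\ref{eq:chi}). This proves the first limit in Eq.~(\ref{eq:goal}).

For the second, fix $z$ with $\eta=\mathrm{Im}\,z>0$, and set $R=(W-z)^{-1}$ and $m=\tr(R)/d$. The operator norm of $R$ is at most $1/\eta$, and $\partial R/\partial g_j=-\sqrt{dp_j}\,RP_jR$. Since $P_j$ has rank one, Gaussian integration by parts gives
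\begin{equation}
1+z\,\E m=\frac{\E\,\tr(WR)}{d}=-\E\sum_jp_j[\tr(P_jR)]^2.
\end{equation}
By Eq.~(\ref{eq:flat}) with $Y=R-m$, for which $\norm{Y}\leq\sqrt d/\eta$, the last sum differs from $m^2$ by at most $2\eta^{-2}\sqrt{2^k/\delta}$. Moreover, the Gaussian Poincar\'e inequality gives
\begin{equation}
\E|m-\E m|^2\leq\E\sum_j\Bigl|\frac{\partial m}{\partial g_j}\Bigr|^2\leq\frac1{d\eta^4}.
\end{equation}
Every limit point $s$ of the bounded sequence $\E m$ therefore satisfies $s^2+zs+1=0$ and $\mathrm{Im}\,s\geq0$. The only such $s$ is the Stieltjes transform of the density $\sqrt{4-x^2}/2\pi$ on $[-2,2]$.

Pointwise convergence of Stieltjes transforms to that of a probability measure implies weak convergence \cite{AndGZ10}. The mean eigenvalue distribution of $W$ thus tends to this semicircle. Its second moment is always $1$, so its first absolute moment converges to that of the semicircle, which is $8/(3\pi)$. This proves Eq.~(\ref{eq:goal}) and hence Eq.~(\ref{eq:dist}).

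\section{Summary}

We have derived the optimality of joint and product SIC~POMs from the norm bound~(\ref{eq:norm}), the trace identity~(\ref{eq:cross}), and one completion of a square. The argument treats any number of parties and all reconstruction operators at once. It identifies the optimal product measurements and their MSE, and it shows that separable measurements do no better. In addition, a resolvent calculation confirms the large-dimension distance formulae of Zhu and Englert for every state and every optimal scheme with a fixed number of parties.

\end{document}
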